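# A Short Proof of Validity and Minimax Optimality for the Two-Sample Test on Weighted Persistence Intensity Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Kim and Kim (2026) introduced a studentized kernel test for equality of two persistence intensity functions. They proved that its statistic is uniformly asymptotically normal under the null, and that the test attains the minimax separation rate over anisotropic Sobolev balls. We give a short proof of these results, for the same test and under the same assumptions. One moment inequality shows that an embedded diagram behaves like a random vector whose dimension is the reciprocal of the product of the bandwidths. Normality then follows from a leave-one-out identity and a count of graphs with four edges, with no appeal to a limit theorem for martingales or $U$-statistics. The same estimates give the upper bound on the separation rate. For the lower bound, we use a deterministic smoothness estimate and one radial retraction. The guarantees for the bandwidth-aggregated test follow as a corollary.

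## 1 Introduction

Suppose that point clouds are sampled from two populations and that each cloud is summarized by a persistence diagram. Does every region of the birth–death plane receive, on average, as many diagram points from one population as from the other? This asks whether the two *persistence intensity functions* agree. They can agree although the diagram distributions differ, so the pooled sample need not be exchangeable under the null.

Han, Kim and Kim (2026), cited below as HKK, answer the question with a studentized kernel $U$-statistic. Their main result has three parts: uniform asymptotic normality under the null (their Theorem 4.1), an upper bound on the separation rate (Theorem 4.2), and a matching lower bound (Theorem 4.3). The proofs must allow for unbounded diagram cardinality, dependence within a diagram, and unequal covariance operators. They occupy several dozen pages.

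This paper reproves all three parts. The two populations are treated as one list of independent vectors obeying common moment bounds, so unequal covariances need no separate treatment. Cardinality and dependence within a diagram are absorbed by a single inequality.

### 1.1 Related work

Three lines of work are relevant.

**Persistence intensities and kernel tests.** Divol and Chazal (2020) and Wu et al. (2024) study the existence and estimation of persistence intensities, and Kusano et al. (2018) study weighted kernels on diagrams. For Euclidean data, Li and Yuan (2024) and Schrab et al. (2023) prove minimax optimality of the kernel test of Gretton et al. (2012). We use the classical reading of a kernel statistic as an $L^2$ distance between smoothed samples (Anderson et al., 1994). In that form it is the mean-comparison statistic of Chen and Qin (2010). Our lower bound, like that of HKK, uses the sign perturbations of Ingster (1993). We know of no proof of the theorems of HKK other than their own.

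**Degenerate $U$-statistics.** The classical central limit theorems are due to Hall (1984) and de Jong (1987). Sorting fourth moments by the graph of their indices goes back at least to the latter. Stein's method was applied to such statistics by Rinott and Rotar (1997) and Döbler and Peccati (2017). Privault and Serafin (2020) and Döbler (2023) obtain Kolmogorov bounds of sharper order than we need. Our leave-one-out identity belongs to this tradition, and is a Stein coupling in the sense of Chen and Röllin (2010). We use none of these theorems, because the case needed here takes only a few lines.

**Point clouds on a circle.** Kališnik et al. (2019, Section 5) study unions of discs centered on a circle by radial projection. Our proof of Proposition 5.1 is an explicit form of their argument.

### 1.2 Our contributions

The main simplification concerns validity. HKK apply a martingale central limit theorem. They split the conditional variance into four parts, bound these by trace calculations, analyze the variance estimator by one-sample and two-sample Hoeffding decompositions, and verify five moment conditions separately. In our proof, all upper moment bounds come from inequality (A.2). Both error terms in the normal approximation are controlled by one sum, estimated in Lemma A.3. The variance estimator is handled in one display. The variance lower bound follows from Cauchy–Schwarz on a grid, in place of a Fourier argument.

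The second simplification concerns the minimax rate. For the upper bound, the linear and quadratic terms are already controlled by the validity proof. For the lower bound, HKK adapt an argument of Albert et al. (2022) to show that a random perturbation is smooth with high probability. We observe that every perturbation is smooth enough, which removes the exceptional set of alternatives. Their long analysis of Čech complexes is replaced by one inequality in polar coordinates.

The individual tools are standard; the contribution is the shorter route. We retain two devices from HKK: conditioning on the auxiliary variable in (A4), and keeping only diagonal terms to bound the variance from below. We assume none of their results. Beyond elementary probability and Fourier analysis, we quote only Stein's basic inequality and the nerve theorem, each stated where it is used.

### 1.3 Organization

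Sections 2 and 3 set out the model and the statistic. Section 4 states the main theorems. Section 5 treats the Čech complex on the circle, Section 6 treats bandwidth aggregation, and Section 7 concludes. All proofs are in Appendices A and B.

## 2 Preliminaries

This section recalls the setting of HKK.

### 2.1 Persistence diagrams and intensity functions

A persistence diagram $D$ is a multiset in $\Omega=\{(b,d):d>b\ge0\}$, viewed as a counting measure with total mass $|D|$. We write $\mathrm{PD}_k(\mathcal K(\mathcal X))$ for the degree-$k$ diagram of a filtration $\mathcal K$ built on a point cloud $\mathcal X$. The Čech filtration consists of the nerves of the closed balls of radius $t>0$ centered at the points of $\mathcal X$. The intensity function of a random diagram is the Lebesgue density of $B\mapsto\mathbb E D(B)$, extended by zero to $\mathbb R^2$.

### 2.2 Assumptions

The sample sizes satisfy $n,m\ge4$, and $n/m$ stays between two fixed positive constants. Put $\bar n=n+m$. The norm and inner product of $L^2(\mathbb R^2)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\hat g(\xi)=\int e^{-ix\cdot\xi}g(x)\,dx$.

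**Conditions on the kernel.** Let $\varphi(u)=k^1(u_1)k^2(u_2)$, where each $k^i$ is continuous, even, nonnegative and positive definite, with integral one. For $\lambda\in(0,1]^2$, set
$$
\nu=\lambda_1\lambda_2,\qquad \varphi_\lambda(u)=\nu^{-1}\varphi(u_1/\lambda_1,u_2/\lambda_2).
$$

**Conditions on the weight.** The weight $w$ is positive on $\Omega(M)=\{(b,d)\in\Omega:d<M\}$ and extends to a smooth compactly supported function on $\mathbb R^2$. HKK also take $w$ nondecreasing in $d-b$, which we do not need.

**Conditions on the distributions.** Given $M,N,L>0$, the class $\mathcal P$ consists of the laws of random diagrams $D$ with the following properties.

- **(A1)** $D=\mathrm{PD}_k(\mathcal K(\mathcal X))$ for some degree, filtration and random point cloud.
- **(A2)** All points of $D$ lie in $\Omega(M)$.
- **(A3)** The intensity $p$ of $D$ satisfies $\|w^2p\|\ge L$.
- **(A4)** There are a random variable $Z\in\{0,1,2,\dots\}$ and a function $h\ge1$ such that, given $Z=\ell$, the diagram has at most $h(\ell)$ points and has an intensity $p_\ell$, with
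$$
\sum_{\ell}h(\ell)^3\,\|w^2p_\ell\|_\infty\,\mathbb P(Z=\ell)\le N .
$$

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ depending only on $M,N,L,w,\varphi$ and the bounds on $n/m$.

### 2.3 Minimax testing framework

We observe independent diagrams $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$, where $P,Q\in\mathcal P$ have intensities $p,q$. The null class $\mathcal P_0^{\otimes2}$ consists of the pairs with $p=q$. Let $\Psi_\alpha$ be the set of sequences of tests $(\Delta_{n,m})$ such that
$$
\limsup_{n,m\to\infty}\ \sup_{\mathcal P_0^{\otimes2}}\mathbb P(\Delta_{n,m}=1)\le\alpha .
$$
Fix $s_1,s_2,R>0$ and $\beta\in(0,1)$. The anisotropic Sobolev ball is
$$
\mathcal S=\Big\{g\in L^1\cap L^2:\ \int(|\xi_1|^{2s_1}+|\xi_2|^{2s_2})|\hat g(\xi)|^2d\xi\le(2\pi)^2R^2\Big\}.
$$
The uniform separation rate $\rho_{n,m}(\Delta)$ is the infimum of those $\rho>0$ for which $\mathbb P(\Delta=0)\le\beta$ whenever $P,Q\in\mathcal P$, $w(p-q)\in\mathcal S$ and $\|w(p-q)\|\ge\rho$. A positive sequence $\rho^\dagger_{n,m}\to0$ is a minimax separation rate if
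$$
0<\inf_{\Psi_\alpha}\liminf_{n,m\to\infty}\frac{\rho_{n,m}(\Delta_{n,m})}{\rho^\dagger_{n,m}}
\le\inf_{\Psi_\alpha}\limsup_{n,m\to\infty}\frac{\rho_{n,m}(\Delta_{n,m})}{\rho^\dagger_{n,m}}<\infty .
$$

## 3 Test statistic

For finite diagrams, define
$$
K(D,D')=\sum_{x\in D}\sum_{y\in D'}w(x)w(y)\varphi_\lambda(x-y),
$$
$$
h_\lambda(D_1,D_2,D_3,D_4)=K(D_1,D_2)+K(D_3,D_4)-K(D_1,D_4)-K(D_2,D_3).
$$
Let $\operatorname{ave}$ denote the average over all choices of indices for which no observation is used twice. Put
$$
\begin{aligned}
U&=\operatorname{ave}\,h_\lambda(X_i,X_j,Y_k,Y_l),&
\hat a_{PQ}&=\tfrac14\operatorname{ave}\,h_\lambda(X_i,Y_j,X_k,Y_l)^2,\\
\hat a_{P}&=\tfrac14\operatorname{ave}\,h_\lambda(X_i,X_j,X_k,X_l)^2,&
\hat a_{Q}&=\tfrac14\operatorname{ave}\,h_\lambda(Y_i,Y_j,Y_k,Y_l)^2 .
\end{aligned}
$$
The statistic of HKK is
$$
T_\lambda=\frac{U}{\hat\sigma},\qquad
\hat\sigma^2=\frac{2\hat a_P}{n(n-1)}+\frac{2\hat a_Q}{m(m-1)}+\frac{4\hat a_{PQ}}{nm},
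$$
with $T_\lambda=0$ when $\hat\sigma=0$.

## 4 Testing procedure

The test of $p=q$ against $p\ne q$ is $\Delta_{\alpha,\lambda}=\mathbf 1\{T_\lambda>z_{1-\alpha}\}$. Here $\alpha\in(0,1)$, $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$, and $\Phi$ is the standard normal distribution function. The three theorems below carry the same numbers as in HKK and are proved in Appendix A.

### 4.1 Asymptotic validity

The accuracy of the normal approximation is governed by
$$
\varepsilon=\nu+\frac1{\bar n^2\nu}.
$$

**Theorem 4.1 (Validity).** *For every $\lambda\in(0,1]^2$,*
$$
\sup_{(P,Q)\in\mathcal P_0^{\otimes2}}\ \sup_{t\in\mathbb R}\big|\mathbb P(T_\lambda\le t)-\Phi(t)\big|\lesssim\varepsilon^{1/4}.
$$
*In particular, if $\max(\lambda_1,\lambda_2)\to0$ and $\bar n^2\nu\to\infty$, then the left side tends to zero and $(\Delta_{\alpha,\lambda})\in\Psi_\alpha$.*

**Remark 4.1.** The last sentence is the statement of HKK. In their analysis of aggregation they also obtain the bound with exponent $1/5$, from a martingale Berry–Esseen theorem. We do not claim that $1/4$ is optimal.

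### 4.2 Power analysis

Define
$$
\bar s=\frac2{1/s_1+1/s_2},\qquad r=\bar n^{-\bar s/(2\bar s+1)},\qquad \lambda_i^\star=r^{1/s_i}.
$$
Both bounds use the identity
$$
\lambda_1^\star\lambda_2^\star=r^{2/\bar s}=(\bar n r^2)^{-2}.\tag{4.1}
$$

#### 4.2.1 Upper bound for the uniform separation rate

**Theorem 4.2.** *Let $\alpha,\beta\in(0,1)$. There is a constant $C^\star$, independent of $n$, $m$ and $L$, such that $\rho_{n,m}(\Delta_{\alpha,\lambda^\star})\le C^\star r$ for all sufficiently large $n,m$.*

#### 4.2.2 Lower bound for the minimax rate

Let $\mathcal R=(M/4,M/2)\times(3M/4,M)$ and $\underline w=\inf_{\mathcal R}w$.

**Theorem 4.3.** *Suppose that $\alpha+\beta<1$, $\underline w>0$, $N>16\|w^2\|_\infty/M^2$ and $L\le4\underline w^2/M$. There is a constant $C_\star>0$ such that every $(\Delta_{n,m})\in\Psi_\alpha$ satisfies $\rho_{n,m}(\Delta_{n,m})\ge C_\star r$ for all sufficiently large $n,m$.*

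By (4.1), the bandwidth $\lambda^\star$ has $\varepsilon=r^{2/\bar s}+r^4\to0$, so $(\Delta_{\alpha,\lambda^\star})\in\Psi_\alpha$. Under the conditions of Theorem 4.3, it follows that $r$ is a minimax separation rate and that $\Delta_{\alpha,\lambda^\star}$ attains it. Any other minimax separation rate $\rho^\dagger_{n,m}$ eventually lies between constant multiples of $r$.

## 5 The Čech complex on the circle

The lower bound uses diagrams with a single point. To verify (A1), we must obtain them from point clouds. The following is Proposition 5.1 of HKK, expressed in angles. It is proved in Appendix B.

**Proposition 5.1.** *Let $\mathcal X$ be a nonempty finite subset of the circle of radius $d$ about the origin of $\mathbb R^2$. Let $\gamma$ be the largest angular gap between consecutive points. The degree-one Čech diagram of $\mathcal X$ is $\{(d\sin(\gamma/2),d)\}$ if $\gamma<\pi$, and is empty otherwise.*

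Given $0<b<d$, take $\gamma=2\arcsin(b/d)$ and the points at angles $j\gamma$, for integers $0\le j<2\pi/\gamma$. This cloud depends measurably on $(b,d)$, and its diagram is $\{(b,d)\}$. Hence, if $x$ has a probability density $f$ on $\Omega$, the random diagram $\{x\}$ satisfies (A1). Its intensity is $f$.

## 6 Bandwidth-aggregated two-sample test

The bandwidth $\lambda^\star$ depends on the unknown smoothness. Following HKK, let $\omega=\min\{(\log_2\bar n)^a,\bar n^{1/4}\}$. Let $\Lambda$ consist of the pairs $\lambda$ of integer powers of $2$ with $\lambda_1,\lambda_2\le1/\omega$ and $\nu\ge(\omega/\bar n)^2$. The Bonferroni test $\Delta^{\mathrm{Bonf}}$ rejects when $\max_{\lambda\in\Lambda}T_\lambda>z_{1-\alpha/|\Lambda|}$. HKK prove the next result for $a>5$.

**Proposition 6.1.** *Let $a>4$ and $\alpha,\beta\in(0,1)$. Then $(\Delta^{\mathrm{Bonf}})\in\Psi_\alpha$ and*
$$
\rho_{n,m}(\Delta^{\mathrm{Bonf}})=O(\tilde r),\qquad
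\tilde r=\Big(\frac{\sqrt{\log\log\bar n}}{\bar n}\Big)^{\bar s/(2\bar s+1)} .
$$

## 7 Conclusion

The validity proof uses the diagrams only through three upper moment bounds and one lower bound on their embeddings. Those bounds follow from (A2)–(A4), so Theorems 4.1 and 4.2 hold for any finite point processes satisfying these assumptions. Topology is needed only to place the hard alternatives inside the model.

## Appendix A. Proofs for Sections 4 and 6

### A.1 Moments of an embedded diagram

By Bochner's theorem, $\hat\varphi_\lambda$ is nonnegative and integrable. It is also even and at most $\int\varphi_\lambda=1$. Let $\psi\in L^2$ be the real even function with $\hat\psi=\hat\varphi_\lambda^{1/2}$. Then, for $g\in L^2$,
$$
\psi*\psi=\varphi_\lambda,\qquad \|\psi\|^2=\varphi(0)/\nu,\qquad
\|\psi*g\|\le\|g\|,\qquad \|\psi*g\|_\infty\le\|\psi\|\|g\|.\tag{A.1}
$$
Embed a diagram in $L^2$ by $F(D)=\sum_{x\in D}w(x)\psi(\cdot-x)$, so that
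$$
K(D,D')=\langle F(D),F(D')\rangle,\qquad
\langle F(D),g\rangle=\sum_{x\in D}w(x)(\psi*g)(x).
$$
In the next two lemmas, $D$ has law in $\mathcal P$ and intensity $p$. We write $F=F(D)$, $\mu=\mathbb EF=\psi*(wp)$ and $A=F-\mu$.

**Lemma A.1.** *For every $g\in L^2$,*
$$
\mathbb E\langle A,g\rangle^2\le N\|g\|^2,\qquad
\mathbb E\langle A,g\rangle^4\lesssim\nu^{-1}\|g\|^4,\qquad
\mathbb E\|A\|^4\lesssim\nu^{-2}.
$$
*The same bounds hold for $F$, and the constants do not depend on $L$.*

*Proof.* Let $u$ be measurable and $k\in\{2,4\}$. Condition on $Z$ and apply Hölder's inequality to the sum over $D$. By (A2) and (A4),
$$
\mathbb E\Big|\sum_{x\in D}w(x)u(x)\Big|^k
\le\sum_\ell\mathbb P(Z=\ell)h(\ell)^{k-1}\int w^k|u|^kp_\ell
\le N\|w\|_\infty^{k-2}\int_{\Omega(M)}|u|^k.\tag{A.2}
$$
For $u=\psi*g$, (A.1) gives $\int u^2\le\|g\|^2$ and $\int u^4\le\|u\|_\infty^2\|u\|^2\lesssim\nu^{-1}\|g\|^4$. This proves the first two bounds for $F$. The third follows by taking $u=1$, since $\|F\|\le\|\psi\|\sum_{x\in D}w(x)$. That choice also shows that $wp$ is integrable and $\mu$ is well defined. Centering does not increase the second moment and multiplies the fourth moments by at most $16$. ∎

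**Lemma A.2.** *There is a constant $\nu_0>0$ such that, if $\nu\le\nu_0$ and $A'$ is an independent copy of $A$, then $\mathbb E\langle A,A'\rangle^2\gtrsim\nu^{-1}$.*

*Proof.* Put $u=w^2p$. By (A4) we have $u\le N$, so (A3) gives $\int u\ge L^2/N$. Choose $c>0$ with $\varphi\ge\varphi(0)/2>0$ on $[-c,c]^2$. Cover $\Omega(M)$ by $J\lesssim\nu^{-1}$ disjoint rectangles $B$ with sides $c\lambda_1$ and $c\lambda_2$.

Let $D'$ be the independent copy of $D$ that gives $A'$. The terms of $K(D,D')$ are nonnegative, so its square is at least the sum of their squares. By Cauchy–Schwarz over the rectangles,
$$
\mathbb EK(D,D')^2\ge\iint\varphi_\lambda(x-y)^2u(x)u(y)\,dx\,dy
\gtrsim\frac1{\nu^{2}}\sum_B\Big(\int_Bu\Big)^2
\ge\frac{(\int u)^2}{\nu^2J}\gtrsim\frac1\nu .
$$
It remains to center. Lemma A.1 gives $\|\mu\|^2=\mathbb E\langle F,\mu\rangle\le\sqrt N\|\mu\|$, so $\|\mu\|\le\sqrt N$. By the same lemma,
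$$
K(D,D')-\langle A,A'\rangle=\langle F,\mu\rangle+\langle\mu,A'\rangle
$$
has root mean square at most $2N$. The triangle inequality gives the claim for small $\nu$. ∎

### A.2 Proof of Theorem 4.1

We may assume $\varepsilon\le\min(\nu_0,1/16)$, since otherwise the bound holds with a large enough constant. Note that $\nu\le\varepsilon$ and $2/\bar n\le\varepsilon$. Until Step 4, $P$ and $Q$ are arbitrary members of $\mathcal P$.

**Step 1: Pooling the samples.** List the observations as $D_1,\dots,D_{\bar n}$, with the $X$'s first. Put $A_i=F(D_i)-\mathbb EF(D_i)$ and $H_{ij}=\langle A_i,A_j\rangle$ for $i\ne j$. We regard $\{i,j\}$ as an edge. The variables $H_e$ are centered, and they are orthogonal for distinct edges $e$. The kernel of the statistic factors as
$$
h_\lambda(D_i,D_j,D_k,D_l)=\langle F(D_i)-F(D_k),\,F(D_j)-F(D_l)\rangle.\tag{A.3}
$$
Let $\delta=\psi*(w(p-q))$, and let $\bar A_X,\bar A_Y$ be the averages of the $A_i$ over the two samples. Averaging (A.3) gives
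$$
U=\|\delta\|^2+2\langle\bar A_X-\bar A_Y,\delta\rangle+U_0,\qquad U_0=\sum_{i<j}c_{ij}H_{ij}.\tag{A.4}
$$
Here $c_{ij}$ equals $2/(n(n-1))$ within the first sample, $2/(m(m-1))$ within the second, and $-2/(nm)$ across samples.

Lemma A.1 gives $\mathbb EH_{ij}^2\le N\,\mathbb E\|A_i\|^2\lesssim\nu^{-1}$. Lemma A.2 gives the reverse bound for pairs within a sample. Therefore
$$
\sigma^2:=\mathbb EU_0^2=\sum_{i<j}c_{ij}^2\,\mathbb EH_{ij}^2\asymp\frac1{\bar n^2\nu},\tag{A.5}
$$
and the upper bound does not involve $L$. Set $W_{ij}=c_{ij}H_{ij}/\sigma$.

**Step 2: Graphs with four edges.** By Lemma A.1, the covariance operator $\Sigma_jg=\mathbb E[\langle A_j,g\rangle A_j]$ has norm at most $N$. For distinct $i,j,k,l$, conditioning on $A_i$ and using the same lemma gives
$$
\begin{aligned}
\mathbb EH_{ij}^4&\lesssim\nu^{-1}\mathbb E\|A_i\|^4\lesssim\nu^{-3},\\
\mathbb EH_{ij}^2H_{ik}^2&\le N^2\,\mathbb E\|A_i\|^4\lesssim\nu^{-2},\\
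|\mathbb EH_{ij}H_{jk}H_{kl}H_{li}|&=|\mathbb E\langle A_i,\Sigma_j\Sigma_k\Sigma_lA_i\rangle|\le N^3\,\mathbb E\|A_i\|^2\lesssim\nu^{-1}.
\end{aligned}\tag{A.6}
$$

**Lemma A.3.** *Summing over all quadruples of edges, repetitions allowed, whose union is connected,*
$$
\sum|\mathbb EW_{e_1}W_{e_2}W_{e_3}W_{e_4}|\lesssim\varepsilon .
$$

*Proof.* Consider a quadruple with $v$ vertices, and count degrees with multiplicity. If a vertex $i$ has degree one, the product is linear in $A_i$ and has mean zero. Otherwise $v\le4$, because the degrees sum to eight. We claim that then $|\mathbb EH_{e_1}H_{e_2}H_{e_3}H_{e_4}|\lesssim\nu^{v-5}$.

- If $v=2$, this is the first line of (A.6).
- If $v=3$, no edge occurs more than twice. The four edges therefore split into two pairs of distinct adjacent edges. Apply Cauchy–Schwarz and the second line.
- If $v=4$, every degree is two, so the graph is a four-cycle. Apply the third line.

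There are $O(\bar n^v)$ quadruples with $v$ vertices, and $|c_{ij}|/\sigma\lesssim\sqrt\nu/\bar n$ by (A.5). The sum is thus at most a constant times
$$
\frac{\nu^2}{\bar n^4}\sum_{v=2}^4\bar n^v\nu^{v-5}=\frac1{\bar n^2\nu}+\frac1{\bar n}+\nu\le2\varepsilon .\qquad∎
$$

**Step 3: Normal approximation.** We use Stein's inequality in the following form (Ross, 2011, Proposition 1.2 and Theorem 3.1). For any integrable random variable $W$,
$$
\sup_t|\mathbb P(W\le t)-\Phi(t)|^2\le\sup_f|\mathbb E[Wf(W)-f'(W)]|,
$$
where $f$ ranges over bounded differentiable functions such that $|f'|\le1$ and $f'$ is $2$-Lipschitz.

Take
$$
W=U_0/\sigma,\qquad W_i=\sum_{j\ne i}W_{ij},\qquad V=\tfrac12\sum_iW_i^2 .
$$
Then $W=\frac12\sum_iW_i$ and $\mathbb EV=1$. Lemma A.3 implies
$$
\sum_i\mathbb EW_i^4\lesssim\varepsilon,\qquad \operatorname{Var}V\lesssim\varepsilon.\tag{A.7}
$$
Indeed, each term of $W_i^4$ involves four edges through $i$. For the variance, two terms $W_{ij}W_{ik}$ and $W_{i'j'}W_{i'k'}$ of $2V$ are independent unless their four edges form a connected graph. In that case their covariance is at most the mean of their product, because both have nonnegative mean. In either expansion, each quadruple of edges occurs at most four times.

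The variable $W-W_i$ does not involve $D_i$, while $W_i$ has mean zero given all the other diagrams. Hence $\mathbb E[W_if(W-W_i)]=0$, and
$$
\mathbb E[Wf(W)]=\tfrac12\sum_i\mathbb E\big[W_i\{f(W)-f(W-W_i)\}\big].
$$
The expression in braces differs from $W_if'(W)$ by at most $W_i^2$. By Cauchy–Schwarz and (A.7),
$$
|\mathbb E[Wf(W)-f'(W)]|\le\mathbb E|V-1|+\tfrac12\sum_i\mathbb E|W_i|^3
\le(\operatorname{Var}V)^{1/2}+\Big(\tfrac12\sum_i\mathbb EW_i^4\Big)^{1/2}\lesssim\varepsilon^{1/2}.
$$
Consequently,
$$
\sup_t|\mathbb P(W\le t)-\Phi(t)|\lesssim\varepsilon^{1/4}.\tag{A.8}
$$

**Step 4: Studentization.** In every term of $\hat\sigma^2$, each difference in (A.3) is taken within one sample. The means therefore cancel, leaving
$$
h_\lambda=H_{ij}+H_{kl}-H_{il}-H_{jk}.
$$
These four summands are orthogonal and have equal second moments. Thus $\frac14\mathbb Eh_\lambda^2=\mathbb EH_{ij}^2$, and comparison with (A.5) gives $\mathbb E\hat\sigma^2=\sigma^2$.

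Group the terms by their four-element index set $I$. This writes $\hat\sigma^2=\sum_IS_I$, where $S_I$ depends only on $(D_i)_{i\in I}$ and
$$
0\le S_I\lesssim\bar n^{-6}\sum_{e\subset I}H_e^2 .
$$
Disjoint sets give independent terms. If $|I\cap I'|=1$, any edges $e\subset I$ and $e'\subset I'$ are distinct, so $\mathbb EH_e^2H_{e'}^2\lesssim\nu^{-2}$ by (A.6) or by independence. There are $O(\bar n^7)$ such pairs of sets. For the $O(\bar n^6)$ pairs with larger overlap, Cauchy–Schwarz gives $\mathbb EH_e^2H_{e'}^2\lesssim\nu^{-3}$. Hence, for all $P,Q\in\mathcal P$,
$$
\mathbb E\Big(\frac{\hat\sigma}\sigma-1\Big)^2\le\frac{\operatorname{Var}\hat\sigma^2}{\sigma^4}
\lesssim\frac{\bar n^7\nu^{-2}+\bar n^6\nu^{-3}}{\bar n^{12}\sigma^4}\lesssim\varepsilon.\tag{A.9}
$$

Now assume $p=q$, so that $U=\sigma W$. Put $\eta=\varepsilon^{1/4}\le1/2$. By (A.9), we have $|\hat\sigma/\sigma-1|\le\eta$ except with probability $O(\varepsilon^{1/2})$. When this inequality holds,
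$$
W\le t-\eta|t|\ \Longrightarrow\ T_\lambda\le t\ \Longrightarrow\ W\le t+\eta|t| .
$$
Finally, $|\Phi(t\pm\eta|t|)-\Phi(t)|\le\eta|t|\Phi'(t/2)\lesssim\eta$ uniformly in $t$. Together with (A.8), this proves Theorem 4.1. ∎

### A.3 Proof of Theorem 4.2

We allow a general bandwidth and threshold, so that the same estimate also serves for aggregation.

**Lemma A.4.** *There are constants $C_1,\varepsilon_1>0$, with $C_1$ independent of $L$, for which the following holds. Let $P,Q\in\mathcal P$, $z\in\mathbb R$ and $\varepsilon\le\varepsilon_1$. If $g=w(p-q)$ lies in $\mathcal S$ and*
$$
\|g\|^2\ge C_1\Big(\lambda_1^{2s_1}+\lambda_2^{2s_2}+\frac{1+|z|}{\bar n\sqrt\nu}\Big),\tag{A.10}
$$
*then $\mathbb P(T_\lambda\le z)\le\beta$.*

*Proof.* The function $\hat\varphi$ is nonnegative and is at least $1/2$ near the origin. So there is a constant $C$ with $\hat\varphi(u)\ge\frac12-C(|u_1|^{2s_1}+|u_2|^{2s_2})$ for all $u$. By Plancherel's identity,
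$$
\theta:=\|\delta\|^2=\frac1{(2\pi)^2}\int|\hat g(\xi)|^2\hat\varphi(\lambda_1\xi_1,\lambda_2\xi_2)\,d\xi
\ge\tfrac12\|g\|^2-CR^2(\lambda_1^{2s_1}+\lambda_2^{2s_2}).
$$
If $C_1\ge2CR^2$, then (A.10) gives $\theta\ge C_1(1+|z|)/(2\bar n\sqrt\nu)$.

On the event $\{T_\lambda\le z,\ \hat\sigma>0\}$ we have $\theta\le|U-\theta|+|z|\hat\sigma$. By (A.4), Lemma A.1 and $\mathbb E\hat\sigma^2=\sigma^2$, the right side has mean at most
$$
2\sqrt{N\theta(1/n+1/m)}+(1+|z|)\sigma .
$$
Markov's inequality, the upper bound in (A.5) and $\nu\le1$ now give
$$
\mathbb P(T_\lambda\le z,\ \hat\sigma>0)\lesssim\frac1{\sqrt{\bar n\theta}}+\frac{1+|z|}{\bar n\sqrt\nu\,\theta}\lesssim C_1^{-1/2}+C_1^{-1},
$$
with constants free of $L$. Choose $C_1$ so that this probability is at most $\beta/2$. By (A.9), $\mathbb P(\hat\sigma=0)\lesssim\varepsilon$, so this probability too is at most $\beta/2$ if $\varepsilon_1$ is small. ∎

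Take $\lambda=\lambda^\star$ and $z=z_{1-\alpha}$. By (4.1), the right side of (A.10) equals $C_1(3+|z_{1-\alpha}|)r^2$, and $\varepsilon\to0$. This proves Theorem 4.2. ∎

### A.4 Proof of Theorem 4.3

**Step 1: The alternatives.** Let $f_0=16M^{-2}\mathbf 1_{\mathcal R}$. Divide $\mathcal R$ into a $J_1\times J_2$ grid of congruent cells $B$, where $J_i=\lceil r^{-1/s_i}\rceil\le2r^{-1/s_i}$. By (4.1), the number of cells satisfies $J=J_1J_2\ge\bar n^2r^4$.

Fix $G\in C_c^\infty((0,1)^2)$ with $\int G=0$ and $\int G^2=1$. Let $G_B$ be its copy on $B$, obtained by translating and rescaling the two coordinates. Then $\int G_Bf_0=0$ and $\int G_B^2f_0=1/J$. For signs $\tau=(\tau_B)$ and a constant $c\in(0,1)$ chosen below, define
$$
f_\tau=f_0\Big(1+cr\sum_B\tau_BG_B\Big).
$$
Since $r\to0$ and $N>16\|w^2\|_\infty/M^2$, for large $\bar n$ every $f\in\{f_0,f_\tau\}$ is a probability density on $\mathcal R$ with $\|w^2f\|_\infty\le N$. By Cauchy–Schwarz,
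$$
\|w^2f\|\ge\underline w^2|\mathcal R|^{-1/2}=4\underline w^2/M\ge L .
$$
Let $P_0$ and $P_\tau$ be the laws of the one-point diagrams with these densities. They satisfy (A1) by Section 5, and (A2)–(A4) with $Z$ constant and $h=1$. So they belong to $\mathcal P$.

**Step 2: Separation and smoothness.** The function $g=w(f_0-f_\tau)$ is smooth and compactly supported, and $\|g\|\ge4\underline w\,cr/M$. Fix an integer $k\ge\max(s_1,s_2)$. The $G_B$ have disjoint supports, so Leibniz's rule gives
$$
\|g\|\le C'cr,\qquad \|\partial_i^kg\|\le C'crJ_i^k ,
$$
with $C'$ independent of $\tau$, $c$ and $\bar n$. Since $|\xi_i|^{2s_i}\le J_i^{2s_i}(1+|\xi_i/J_i|^{2k})$,
$$
\frac1{(2\pi)^2}\int\sum_{i=1}^2|\xi_i|^{2s_i}|\hat g(\xi)|^2d\xi
\le\sum_{i=1}^2J_i^{2s_i}\big(\|g\|^2+J_i^{-2k}\|\partial_i^kg\|^2\big)
\le2(4^{s_1}+4^{s_2})(C'c)^2 .
$$
Choose $c$ so small that this is at most $R^2$ and $c^2<1-\alpha-\beta$. Then $g\in\mathcal S$ for every $\tau$.

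**Step 3: The likelihood ratio.** Let $\mathcal L$ be the likelihood ratio of the uniform mixture of the alternatives $(P_0,P_\tau)$ with respect to the null $(P_0,P_0)$. If $Y_j=\{y_j\}$, then $\mathcal L=\mathbb E_\tau\prod_{j\le m}(f_\tau/f_0)(y_j)$. For independent uniform sign vectors $\tau,\tau'$, its second moment under the null is
$$
\mathbb E_0\mathcal L^2=\mathbb E_{\tau,\tau'}\Big(1+\frac{c^2r^2}J\sum_B\tau_B\tau'_B\Big)^m
\le\cosh\Big(\frac{mc^2r^2}J\Big)^J
\le\exp\Big(\frac{c^4m^2r^4}{2J}\Big)\le e^{c^4/2}.
$$
Here we used $0\le1+x\le e^x$ for $x\ge-1$, and $\cosh x\le e^{x^2/2}$. The total variation distance between the mixture and the null is therefore at most $\frac12(e^{c^4/2}-1)^{1/2}\le c^2$.

For a sequence in $\Psi_\alpha$, the Type II error averaged over $\tau$ is thus at least $1-\alpha-c^2-o(1)$, which eventually exceeds $\beta$. Some pair $(P_0,P_\tau)$ then has Type II error above $\beta$. By Step 2, $\rho_{n,m}(\Delta_{n,m})\ge4\underline w\,cr/M$. This proves Theorem 4.3. ∎

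### A.5 Proof of Proposition 6.1

For large $\bar n$ we have $\omega=(\log_2\bar n)^a$ and $|\Lambda|=O(\log^2\bar n)$. Every $\lambda\in\Lambda$ has $\varepsilon\le2\omega^{-2}$. By Theorem 4.1 and a union bound, the Type I error is at most
$$
\alpha+O(|\Lambda|\,\omega^{-1/2})=\alpha+O\big((\log\bar n)^{2-a/2}\big)=\alpha+o(1).
$$

For the power, choose integer powers of two $\lambda_i\in(\tilde r^{1/s_i}/2,\tilde r^{1/s_i}]$. The quantities $1/\lambda_i$ and $\bar n^2\nu$ grow at least as fast as a positive power of $\bar n$. Hence $\varepsilon\to0$, and $\lambda\in\Lambda$ for large $\bar n$. The Gaussian tail bound gives $|z|=O(\sqrt{\log\log\bar n})$ for $z=z_{1-\alpha/|\Lambda|}$, so the right side of (A.10) is $O(\tilde r^2)$. The aggregated test rejects whenever $T_\lambda>z$, and Lemma A.4 completes the proof. ∎

## Appendix B. Proof for Section 5

*Proof of Proposition 5.1.* Let $O_t$ be the union of the closed discs of radius $t$ centered at the points of $\mathcal X$. The nerve theorem for Euclidean balls states that the homology of $O_t$ is isomorphic to that of the Čech complex at scale $t$, compatibly with the inclusions as $t$ grows (Bauer et al., 2023, Theorem 3.11 and Example 1.6). It therefore suffices to study $O_t$.

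For $t\ge d$, every disc contains the origin, so $O_t$ is star-shaped and has trivial first homology. For $0<t<d$, the origin is not in $O_t$. For a unit vector $u$ and $s>0$, expanding $|su-x|^2\le t^2$ gives
$$
su\in O_t\iff s+\frac{d^2-t^2}s\le2\max_{x\in\mathcal X}u\cdot x .
$$
The left side of the inequality is convex in $s$ and is smallest at $\ell_t=\sqrt{d^2-t^2}$. Moving $s$ linearly to $\ell_t$ is therefore a deformation retraction of $O_t$ onto $\ell_tE_t$, where
$$
E_t=\Big\{u:\ |u|=1,\ \max_{x\in\mathcal X}u\cdot x\ge\ell_t\Big\}.
$$
Thus $y\mapsto y/|y|$ is a homotopy equivalence $O_t\to E_t$, and it commutes with the inclusions.

The set $E_t$ is the union of the closed arcs of half-angle $\arcsin(t/d)$ about the points $x/d$. It is the whole circle if $2\arcsin(t/d)\ge\gamma$, and a finite disjoint union of arcs otherwise. If $\gamma\ge\pi$, no degree-one class ever appears. If $\gamma<\pi$, there is exactly one, and it lives on $[d\sin(\gamma/2),d)$. ∎
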